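\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\la{\langle}
\def\ra{\rangle}
\def\sg{\sigma}
\def\al{\alpha}
\def\ve{\varepsilon}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cG{\mathcal{G}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\begin{center}
{\bf SHARP COMBINATORIAL BOUNDS FOR THE VELOCITY VARIATION\\ OF POLYHEDRAL SWEEPING PROCESSES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small{\sc Abstract.} A force of bounded variation acting in a sweeping process over a fixed convex polyhedron produces a velocity of bounded variation. We ask by what factor the constraints can amplify the variation. The factor supplied by the known Lipschitz estimates blows up as the angles degenerate, already for two constraints in the plane. We prove that the true factor is at most an absolute constant times the total number of faces, whatever the angles and the dimension are. For polyhedra defined by $s$ inequalities in Euclidean space of fixed dimension $n$, its worst-case order is exactly $s^{\lfloor(n-1)/2\rfloor}$. In the plane one constant serves all closed convex sets, whereas no finite constant exists for the circular cone in $\R^3$. The upper bounds come from counting impacts scale by scale with minimal spanning trees on the set of faces, and the lower bounds come from extended formulations of regular polygons. We apply the results to discrete approximations of feasible trajectories with Lipschitzian perturbations and controls of bounded variation, and to mobile robots in a lane.}

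\section{Introduction and Overview}\label{intro}

Moreau's sweeping process \cite{moreau} describes a point that is kept in a convex set by normal reactions. When the set $C\subset\R^n$ is fixed and a force $f$ is applied, it takes the form
\begin{equation}\label{SP}
\dot x(t)\in f(t)-N\big(x(t);C\big)\;\mbox{ a.e. }\;t\in[0,T],\qquad x(0)=x_0\in C,
\end{equation}
where $N(x;C)$ is the normal cone of convex analysis. Mordukhovich and Nguyen \cite{mn} studied optimal control of \eqref{SP} with $f(t)=-g(x(t),u(t))$, where $g$ is merely Lipschitzian and $C$ is the polyhedron
\begin{equation}\label{C}
C=\big\{x\in\R^n\;\big|\;\la x^j_*,x\ra\le c_j,\;j=1,\ldots,s\big\}.
\end{equation}
They assume that the reference control has {\em bounded variation} (BV), and that the active vectors $x_*^j$ are positively linearly independent. Their discrete problems are built by sampling the reference trajectory and adding a residual to the Euler scheme. The size of such a residual is governed by the variation of the {\em velocity} $\dot x$, while the assumption concerns the variation of the {\em control}. This suggests the following question.

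\begin{quote}
{\em By how much can $s$ linear constraints in $\R^n$ amplify the variation of the force? Can the amplification be bounded without knowing anything about the vectors $x^j_*$?}
\end{quote}

In the control literature, right continuity of the velocity is proved under linear independence in \cite[Lemma~3.2]{cmn}, and its bounded variation is imposed as a hypothesis for more general models; see \cite[Theorem~4.1]{ccmn} and the recent paper \cite{cmnp}. The closest quantitative result known to us belongs to hysteresis theory. Desch and Turi \cite{dt} proved that for each polyhedron any two solutions of \eqref{SP} satisfy
\begin{equation}\label{DT}
\|\dot x-\dot{\tilde x}\|_{L^1}\le\Lambda(C)\big(\|x_0-\tilde x_0\|+\|f-\tilde f\|_{L^1}\big);
\end{equation}
see also \cite{kv} and \cite[Theorem~1.1]{bc}. Comparing a solution with its time shifts, one obtains
\begin{equation}\label{kappa}
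\var\dot x\le\kappa\,\|f\|_{BV},\qquad\|f\|_{BV}:=\|f(0)\|+\var f,
\end{equation}
with $\kappa=\Lambda(C)$. Thus the finiteness of $\var\dot x$ for an individual polyhedron is not new. However, \eqref{DT} cannot answer our question, since the best constant $\Lambda(C)$ is unbounded already for $n=s=2$ (Example~\ref{wedge}).

We show that the best constant $\kappa(C)$ in \eqref{kappa} behaves differently. If a polyhedron has $\nu(C)$ nonempty faces of all dimensions, then
\begin{equation}\label{res1}
\kappa(C)\le c\,\nu(C)
\end{equation}
with an {\em absolute} constant $c$, and this order is attained by the cones over regular polygons. No constraint qualification is needed. The main result determines the supremum $\kappa(n,s)$ of $\kappa(C)$ over polyhedra in $\R^n$ defined by at most $s$ inequalities:
\begin{equation}\label{res2}
\kappa(n,s)\asymp s^{\lfloor(n-1)/2\rfloor},
\end{equation}
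with constants depending only on $n$. In even dimensions this is smaller, by a full power of $s$, than the maximal number of faces. For $n=2$ the bound extends to all closed convex sets, and for $n=3$ such an extension is false.

The difficulty is that an impact changing the velocity by $\delta$ may dissipate only $\delta^2$ of the squared speed. Energy alone therefore controls the sum of the squares of the jumps, but not their sum. We use two further facts. First, the energy needed to return to a face must be recovered {\em relative to that face}, and this is slow while the velocity stays close to the velocity along the face. Second, for a nearly constant force the faces that have been visited and will be visited again all meet one hyperplane. The latter explains the appearance of $n-1$ in \eqref{res2}.

Section~\ref{assump} fixes the notation and reduces the problem to step forces. Section~\ref{prelim} encodes a trajectory by a finite sequence of faces. In Section~\ref{count} we introduce a distance between faces and estimate the impacts of a given size. These estimates are summed in Section~\ref{upper}. Section~\ref{sharp} constructs the matching examples and proves \eqref{res2}. Section~\ref{applic} returns to controlled processes and mobile robots.

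\section{Variation Constants and Standing Assumptions}\label{assump}

Throughout, the set $C$ is nonempty, closed and convex, and the norm is Euclidean. For every $f\in L^2([0,T];\R^n)$ and $x_0\in C$, problem \eqref{SP} has a unique solution in $W^{1,2}([0,T];\R^n)$; see \cite[Chapter~III]{brezis}. At an interior time of differentiability, both vectors $\pm\dot x(t)$ belong to the tangent cone $T(x(t);C)$. Hence $\la f-\dot x,\dot x\ra=0$ a.e., and so
\begin{equation}\label{speed}
\|\dot x(t)\|\le\|f(t)\|\;\mbox{ for a.e. }\;t\in[0,T].
\end{equation}
For an integrable function $v$ we use the essential variation
\[
\var v:=\sup\Big\{\int_0^T\la v,\dot\zeta\ra\,dt\;\Big|\;\zeta\in\mathcal C^1_c\big((0,T);\R^n\big),\;\|\zeta(t)\|\le1\Big\},
\]
which is lower semicontinuous under weak convergence. If it is finite, we identify $v$ with the representative that is right continuous on $[0,T)$ and left continuous at $T$. The pointwise variation of this representative equals $\var v$.

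\begin{definition}[\bf variation constants and face numbers]\label{def}
The {\sc variation constant} $\kappa(C)\in[0,\infty]$ is the infimum of all $\kappa\ge0$ such that \eqref{kappa} holds for every $x_0\in C$ and every BV force $f$. We denote by $\kappa(n,s)$ its supremum over nonempty polyhedra in $\R^n$ defined by at most $s$ inequalities. For a polyhedron $C$, let $\nu(C)$ be the number of its nonempty faces, including $C$. Let $\omega(C)$ be the largest number of faces whose relative interiors meet one and the same hyperplane.
\end{definition}

Rescaling time shows that $\kappa(C)$ does not depend on $T$. For \eqref{C} we have $1\le\omega(C)\le\nu(C)\le2^s$. McMullen's upper bound theorem \cite{mcm} yields, for $s\ge1$,
\begin{equation}\label{UBT}
\nu(C)\le A_n s^{\lfloor n/2\rfloor}\quad\mbox{and}\quad\omega(C)\le A_n s^{\lfloor(n-1)/2\rfloor},
\end{equation}
where $A_n$ depends only on $n$. For an unbounded polyhedron, the first inequality is obtained by intersecting it with a large simplex. For the second one, suppose that the relative interior of a face $F$ meets a hyperplane $H$. Then $F$ is the smallest face of $C$ containing the face $F\cap H$ of $C\cap H$, so there are at most $\nu(C\cap H)$ such faces $F$.

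We write $C_k\to C$ for Painlev\'e--Kuratowski convergence, which agrees in $\R^n$ with Mosco convergence. The next lemma rests on the standard stability of \eqref{SP} under this convergence.

\begin{lemma}[\bf lower semicontinuity]\label{lsc}
If $C_k\to C$, then $\kappa(C)\le\liminf_k\kappa(C_k)$. Furthermore, if \eqref{kappa} holds on $C$ for all step forces, then it holds for all BV forces.
\end{lemma}

\begin{proof}
Let $x_k$ solve \eqref{SP} with the data $C_k\to C$, $f_k\to f$ in $L^2$, and $C_k\ni x_{0k}\to x_0$. By \eqref{speed}, any subsequence has a further subsequence converging uniformly and weakly in $W^{1,2}$ to some arc $x$ with values in $C$. Given $y\in C$, choose $y_k\in C_k$ with $y_k\to y$. For each interval $I\subset[0,T]$ we can pass to the limit in $\int_I\la f_k-\dot x_k,y_k-x_k\ra\,dt\le0$. Letting $y$ range over a countable dense subset of $C$ shows that $x$ is the solution of \eqref{SP}. Therefore $\var\dot x\le\liminf_k\var\dot x_k$.

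The first assertion follows by taking $f_k=f$. For the second one take $C_k=C$, and let $f_k$ sample $f$ at the left endpoints of a uniform mesh with step $T/k$. Then $f_k\to f$ in $L^2$ and $\|f_k\|_{BV}\le\|f\|_{BV}$.
\end{proof}

\begin{example}[\bf the Lipschitz constant depends on the angles]\label{wedge}
Let $C$ be a planar wedge with apex $0$ and opening $\theta<\pi/2$, and let $x_0$ be the unit vector on one of its sides. Apply the outer normal of the other side as a force until the point reaches that side, and keep alternating. The successive displacements have lengths $\sin\theta\cos^k\theta$, $k=0,1,\ldots$, and any finite number of them fit into $[0,T]$ after rescaling time. The solution starting from the apex with the same force does not move. Hence \eqref{DT} requires $\Lambda(C)\ge\cot(\theta/2)$.
\end{example}

\section{Preliminaries on Polyhedral Sweeping Dynamics}\label{prelim}

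In this section and the next one, $C$ is a polyhedron. For a nonempty face $F$, denote by $P_F$ the orthogonal projector onto the linear subspace parallel to $F$. Given $y\in C$ and $a\in\R^n$, let $v(y,a)$ be the projection of $a$ onto $T(y;C)$. Recall that
\begin{equation}\label{moreau}
a-v(y,a)\in N(y;C)\quad\mbox{and}\quad\la a-v(y,a),v(y,a)\ra=0.
\end{equation}
In particular, $F(y,a):=\{y'\in C\;|\;\la a-v(y,a),y'-y\ra=0\}$ is a face containing $y$. The following facts are known. Inequality \eqref{carnot} is a first-order counterpart of Carnot's theorem on inelastic impacts; cf.\ \cite[Lemma~B.16]{lod}.

\begin{lemma}[\bf motion under a constant force]\label{const}
Put $v:=v(y,a)$ and $F:=F(y,a)$. Then $v=P_Fa$. The arc $y+tv$ belongs to $C$ for small $t>0$, and as long as it does so, it lies in $F$ and solves \eqref{SP} with the force $a$. For any $y'\in F$, the vector $v':=v(y',a)$ satisfies
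\begin{equation}\label{carnot}
\|v-v'\|^2\le\|v\|^2-\|v'\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Tangent vectors to a polyhedron are feasible directions. By \eqref{moreau}, all points $y+tv\in C$ lie in $F$, and $a-v$ is normal to $C$ at every point of $F$. Thus the arc is a solution. Moreover, $v$ is parallel and $a-v$ is orthogonal to $F$, which means that $v=P_Fa$. Finally, $\la a-v,v'\ra\le0=\la a-v',v'\ra$ gives $\|v'\|^2\le\la v,v'\ra$, which is equivalent to \eqref{carnot}.
\end{proof}

Fix a step force $f$ with successive values $a_1,\ldots,a_L$, and put $V:=\|f\|_{BV}$. Let $\phi\colon[0,V]\to\R^n$ run with unit speed along the polygonal line through $a_0:=0,a_1,\ldots,a_L$. Extend $\phi$ as a constant for $\sg\ge V$. The parameter $\sg$ measures the variation spent by the force, and it will replace time. To each face we attach its {\em velocity} and {\em energy}
\[
w_F(\sg):=P_F\phi(\sg),\qquad E_F(\sg):=\|w_F(\sg)\|^2.
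\]
The difference of two orthogonal projectors has norm at most one. Hence $w_F$, $\phi-w_F$ and $w_F-w_G$ are all $1$-Lipschitz. We also have
\begin{equation}\label{dE}
E_F'(\sg)=2\la w_F(\sg),\phi'(\sg)\ra\;\mbox{ for a.e. }\;\sg.
\end{equation}

\begin{lemma}[\bf itinerary of a trajectory]\label{itin}
Let $x$ solve \eqref{SP} with the step force $f$. Then there exist faces $F_0,\ldots,F_m$, points $y_0,\ldots,y_m$, and numbers $0\le\sg_1\le\ldots\le\sg_m\le V$ such that the vectors $v_i^-:=w_{F_{i-1}}(\sg_i)$ and $v_i^+:=w_{F_i}(\sg_i)$, $i=1,\ldots,m$, have the following properties:
\begin{itemize}
\item[\bf(i)] $\|v_i^+-v_i^-\|^2\le\|v_i^-\|^2-\|v_i^+\|^2=:d_i^2$, where $d_i\ge0$.
\item[\bf(ii)] $y_i\in F_{i-1}\cap F_i$ and $y_i=y_{i-1}+\tau_iv_i^-$, where $\tau_i\ge0$, and $\tau_i>0$ whenever $d_i>0$.
\item[\bf(iii)] $\var\dot x\le V+\sum_{i=1}^m\|v_i^+-v_i^-\|$.
\end{itemize}
\end{lemma}

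\begin{proof}
We follow a current point $y$, a current parameter $\sg$, and a current face $F\ni y$, and call $w_F(\sg)$ the current velocity. Start with $y=y_0:=x_0$, $\sg=0$ and $F=F_0:=C$. For each $l=1,\ldots,L$ perform the two phases below. Every choice of a current face, even a repeated one, is recorded as the next triple $(F_i,y_i,\sg_i)$. At the beginning and at the end of each phase, the current velocity will equal $v(y,\phi(\sg))$.

{\em Change of the force.} Keep $y$ fixed and increase $\sg$ while $\phi$ moves from $a_{l-1}$ to $a_l$. The mapping $\sg\mapsto v(y,\phi(\sg))$ is continuous. By Lemma~\ref{const}, it agrees at each $\sg$ with one of the finitely many affine mappings $w_F$ with $F\ni y$. Two different affine mappings agree at no more than one point. Hence the parameter interval splits into finitely many closed intervals, on each of which $v(y,\phi(\cdot))$ equals a single $w_F$. Choose this face at the left endpoint of the interval. These choices do not alter the current velocity.

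{\em Motion.} Keep $\sg$ fixed and choose the face $F(y,a_l)$, again without altering the velocity. Let the point move with the velocity $v=v(y,a_l)$ until either the time interval on which $f=a_l$ ends, or the last point of the ray in $C$ is reached. At the point $y'$ so obtained choose the face $F(y',a_l)$, and repeat if time remains. By Lemma~\ref{const}, each segment has positive duration, the point follows $x$, and (i) holds. At the last point of a ray we have $v\notin T(y';C)$. Thus the velocity changes there, and by \eqref{carnot} the speed strictly decreases. As there are finitely many vectors $P_Fa_l$, the phase ends after finitely many segments.

Property (ii) holds by construction. The successive values of $\dot x$ occur in the same order among the current velocities, which are $1$-Lipschitz in $\sg$ between the recorded choices. This gives (iii).
\end{proof}

We call the index $i$ a {\em switch} of {\em size} $d_i$, and say that the faces $F_{i-1}$ and $F_i$ {\em take part} in it. A switch of positive size is an {\em impact}. Next we group the switches so that within each group the force is nearly constant compared with the speed.

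\begin{lemma}[\bf decomposition into blocks]\label{blocks}
The impacts can be covered by disjoint blocks $\{p,\ldots,q\}$ of consecutive switches so that, with $R:=\|v_p^-\|>0$ and $a:=\phi(\sg_p)$ for each block, the following hold:
\begin{itemize}
\item[\bf(a)] The sum of the numbers $R$ over all blocks is at most $9V$.
\item[\bf(b)] $\sg_q-\sg_p\le R/4$, and $\|v_i^\pm\|\le5R/4$ for $p\le i\le q$. In particular, $d_q\le5R/4$.
\item[\bf(c)] $v_i^+\ne0$ for $p\le i<q$, and $\sum_{p\le i<q}d_i^2\le R^2$.
\item[\bf(d)] The function $\la a,\cdot\ra$ is nonconstant on each of $F_{p-1},\ldots,F_{q-1}$. For $p\le i\le q$ we have $\la a,y_{i-1}\ra\le\la a,y_i\ra$, with strict inequality if $i$ is an impact.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\Delta_i:=\|v_i^-\|-\|v_i^+\|\ge0$. The current speed starts from zero and is $1$-Lipschitz in $\sg$ between switches, so $\sum_i\Delta_i\le V$. Let $p$ be the first impact not yet covered, and let $q\ge p$ be the largest index with
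\begin{equation}\label{greedy}
\sg_q-\sg_p+\sum_{p\le i<q}\Delta_i\le R/4.
\end{equation}
If $q<m$, then $R/4<\sg_{q+1}-\sg_p+\sum_{p\le i\le q}\Delta_i$. These right-hand sides add up over the blocks to at most $2V$. At most one block has $q=m$, and for it $R\le\|a\|\le V$. This proves (a).

It follows from \eqref{greedy} that $3R/4\le\|v_i^-\|\le5R/4$ for $p\le i\le q$, which gives (b). For $i<q$ we get $\|v_i^+\|\ge R/2$ and $d_i^2\le\frac52R\Delta_i$, and hence (c). Finally, since $\la\phi(\sg_i),v_i^-\ra=\|v_i^-\|^2$, we have
\[
\la a,v_i^-\ra\ge\|v_i^-\|^2-\tfrac14R\,\|v_i^-\|>0,\qquad p\le i\le q.
\]
The vector $v_i^-$ is parallel to $F_{i-1}$, so (d) follows from this and Lemma~\ref{itin}(ii).
\end{proof}

The switches $p\le i<q$ are called the {\em inner switches} of the block.

\section{Energy Distance and Counting of Impacts}\label{count}

For each $\sg\ge0$ define a pseudometric on the set of nonempty faces by
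\[
\rho_\sg(F,G):=\max\Big\{\|w_F(\sg)-w_G(\sg)\|,\;|E_F(\sg)-E_G(\sg)|^{1/2}\Big\}.
\]
Lemma~\ref{itin}(i) says that $\rho_{\sg_i}(F_{i-1},F_i)=d_i$. By \eqref{dE} we have $|(E_F-E_G)'|\le2\|w_F-w_G\|$. Integration gives
\begin{equation}\label{drift}
|(E_F-E_G)(\sg')|\le|(E_F-E_G)(\sg)|+2h\|(w_F-w_G)(\sg)\|+h^2\;\mbox{ whenever }\;|\sg'-\sg|\le h.
\end{equation}
The right-hand side is at most $(\rho_\sg(F,G)+h)^2$. Thus, in spite of the square root,
\begin{equation}\label{rhoLip}
|\rho_{\sg'}(F,G)-\rho_\sg(F,G)|\le|\sg'-\sg|.
\end{equation}
This estimate, which involves no angles, underlies all that follows. The next theorem bounds the impacts of size about $r$ that occur while the force varies by at most $r/4$. Any number of smaller and larger impacts may be interspersed with them.

\begin{theorem}[\bf impacts of a given size]\label{local}
Let $r>0$, let $J\subset[0,\infty)$ be an interval of length $h:=r/4$, and fix $\sg\in J$. Let $S$ be a set of consecutive switches with $\sg_i\in J$ for $i\in S$. Consider a graph $\cG$ whose vertices are faces and include all faces taking part in $S$, and measure its edges by $\rho_\sg$. Assume that every edge has length at most $5r$, and that $F_{i-1}$ and $F_i$ lie in the same connected component whenever $i\in S$ and $d_i\le2r$. If $\ell$ is the total length of $\cG$, then
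\[
\sum_{i\in S,\;r<d_i\le2r}d_i\le12\,\ell.
\]
\end{theorem}

\begin{proof}
{\bf Step~1:} {\em Splitting into runs.} We use a last-exit decomposition, as in loop erasure. List in order the faces $F_i$ taking part in $S$. The first {\em run} extends from the first term to the last term lying in the same component of $\cG$. The second run starts with the next term and is defined in the same way, and so on. Each run begins and ends in one component, although it may visit others, and different runs begin in different components. A switch between two runs joins different components, so its size exceeds $2r$. Thus every switch with $r<d_i\le2r$ lies inside a run.

Fix a run $F_j,\ldots,F_k$ containing such a switch, and put
\[
\al:=\sg_{j+1},\qquad\beta:=\sg_k,\qquad\Sigma:=\sum_{j<i\le k}d_i^2>r^2.
\]
Let $\ell_0$ be the total length of the component containing $F_j$ and $F_k$.

{\bf Step~2:} {\em Relative energy balance.} Follow the current energy through the run, and subtract the change of $E_{F_j}$ on $[\al,\beta]$. By \eqref{dE} we obtain
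\begin{equation}\label{balance}
\Sigma=E_{F_j}(\beta)-E_{F_k}(\beta)+2\sum_{j<i<k}\int_{\sg_i}^{\sg_{i+1}}\big\la w_{F_i}(\tau)-w_{F_j}(\tau),\phi'(\tau)\big\ra\,d\tau.
\end{equation}
Join $F_j$ to $F_k$ by a simple path in $\cG$. Its edge lengths add up to at most $\ell_0$, and their squares add up to at most $5r\ell_0$. Hence $\|(w_{F_j}-w_{F_k})(\sg)\|\le\ell_0$ and $|(E_{F_j}-E_{F_k})(\sg)|\le5r\ell_0$. Then \eqref{drift} yields
\begin{equation}\label{first}
|E_{F_j}(\beta)-E_{F_k}(\beta)|\le\tfrac{11}2r\ell_0+h^2.
\end{equation}

{\bf Step~3:} {\em Estimate of the integrand.} Add to $\cG$ the edges $\{F_{i-1},F_i\}$ with $j<i\le k$ and $d_i>2r$. By \eqref{rhoLip}, the length of such an edge is at most $d_i+h\le\frac98d_i\le\frac9{16}d_i^2/r$. Every face of the run is joined to $F_j$ by a simple path in the enlarged graph. Consequently,
\begin{equation}\label{second}
\|w_{F_i}(\tau)-w_{F_j}(\tau)\|\le\ell+\frac{9\Sigma}{16r}+h\;\mbox{ for all }\;j\le i\le k\;\mbox{ and }\;\tau\in J.
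\end{equation}

{\bf Step~4:} {\em Absorption and summation.} Substituting \eqref{first} and \eqref{second} into \eqref{balance} and using $\beta-\al\le h$, we get
\[
\Sigma\le\tfrac{11}2r\ell_0+2(\beta-\al)\ell+\tfrac9{32}\Sigma+3h^2.
\]
Since $3h^2\le\frac6{32}\Sigma$, it follows that $\Sigma\le11r\ell_0+4(\beta-\al)\ell$. Over the runs, the numbers $\ell_0$ add up to at most $\ell$, and the numbers $\beta-\al$ add up to at most $r/4$. So the numbers $\Sigma$ add up to at most $12r\ell$. It remains to note that $d_i\le d_i^2/r$ when $d_i>r$.
\end{proof}

\section{Velocity Estimates via Face Numbers}\label{upper}

We now sum Theorem~\ref{local} over all sizes. The graphs come from minimal spanning trees of finite pseudometric spaces. We need only their standard exchange property: two points at distance at most $\lambda$ are joined in such a tree by a path whose edges all have length at most $\lambda$. Otherwise a longer edge of the path could be replaced by the edge between the two points.

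\begin{theorem}[\bf estimate independent of angles and dimension]\label{faces}
Every nonempty polyhedron $C\subset\R^n$ satisfies
\[
\kappa(C)\le4320\Big(\omega(C)+\sqrt{\nu(C)}\Big)\le8640\,\nu(C).
\]
\end{theorem}

\begin{proof}
Write $\nu:=\nu(C)$ and $\omega:=\omega(C)$. By Lemma~\ref{lsc} we may assume that $f$ is a step force. Fix a block from Lemma~\ref{blocks}, with its data $R$ and $a$. In Steps~1--3 only the inner switches of this block are considered.

{\bf Step~1:} {\em Few faces can be revisited.} For a face $F$ taking part in some inner switch, let $\sg_F^-$ and $\sg_F^+$ be the smallest and the largest parameters $\sg_i$ of such switches. Put
\[
\cA(\sg):=\big\{F\;\big|\;\sg_F^-\le\sg<\sg_F^+\big\}.
\]
We claim that $|\cA(\sg)|\le2\omega$. Suppose that $\cA(\sg)\ne\emptyset$, let $i$ be the last inner switch with $\sg_i\le\sg$, and put $\xi:=\la a,y_i\ra$. Each $F\in\cA(\sg)$ contains points $y_j$ and $y_{j'}$ with $p\le j\le i<j'<q$. By Lemma~\ref{blocks}(d) and convexity, $\la a,\cdot\ra$ is nonconstant on $F$ and takes the value $\xi$ there. Hence it maps the relative interior of $F$ onto an open interval whose closure contains $\xi$. If $\ve>0$ is small, the relative interior of every $F\in\cA(\sg)$ therefore meets one of the two hyperplanes $\la a,\cdot\ra=\xi\pm\ve$. This proves the claim.

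Take a minimal spanning tree of $(\cA(\sg),\rho_\sg)$, say the first one in a fixed enumeration of trees. Let $D(\sg,r)$ be the total length of those of its edges that have length at most $5r$, with $D(\sg,r):=0$ if $\cA(\sg)=\emptyset$. This is a Borel function of $\sg$.

{\bf Step~2:} {\em Impacts of one size.} Let $0<r\le R/2$. Cover $[\sg_p,\sg_q]$ by disjoint half-open intervals $J$ of length $r/4$ contained in $I:=[\sg_p,\sg_p+R/2]$. Let $S_J$ be the set of inner switches with $\sg_i\in J$, and let $\cB_J$ be the set of faces with $\sg_F^-\in J$ or $\sg_F^+\in J$. Then
\begin{equation}\label{births}
\sum_J|\cB_J|\le2\nu.
\end{equation}
For every $\sg\in J$, all faces taking part in $S_J$ belong to $\cA(\sg)\cup\cB_J$.

Fix $\sg\in J$, and call two faces {\em close} if their $\rho_\sg$-distance is at most $9r/4$. Put $\cB:=\cB_J\setminus\cA(\sg)$, and form a graph $\cG$ on $\cA(\sg)\cup\cB$ from
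\begin{itemize}
\item the edges of length at most $5r$ of the tree chosen in Step~1;
\item a spanning forest of the graph of close pairs in $\cB$;
\item one edge from each $F\in\cB$ to a close element of $\cA(\sg)$, if there is any.
\end{itemize}
The total length of $\cG$ is at most $D(\sg,r)+5r|\cB_J|$.

Any two close vertices are connected in $\cG$. This is clear if both lie in $\cB$, and it follows from the exchange property if both lie in $\cA(\sg)$. If $F\in\cB$ is close to $G\in\cA(\sg)$, then $F$ is adjacent to some $G'\in\cA(\sg)$ with $\rho_\sg(G,G')\le9r/2$, and the exchange property applies again.

By \eqref{rhoLip}, the faces $F_{i-1}$ and $F_i$ are close whenever $i\in S_J$ and $d_i\le2r$. Thus Theorem~\ref{local} gives
\[
\sum_{i\in S_J,\;r<d_i\le2r}d_i\le12D(\sg,r)+60r|\cB_J|\;\mbox{ for every }\;\sg\in J.
\]
Average this over $\sg\in J$, sum over $J$, and use \eqref{births} to get
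\begin{equation}\label{scale}
\sum_{p\le i<q,\;r<d_i\le2r}d_i\le48\int_I\frac{D(\sg,r)}r\,d\sg+120\,\nu r.
\end{equation}

{\bf Step~3:} {\em Summation over the sizes.} Put $r_k:=2^{-k}R/\sqrt\nu$ for $k\ge1$. An edge of length $\lambda$ contributes to $\sum_kD(\sg,r_k)/r_k$ the amount $\sum_{k:\,5r_k\ge\lambda}\lambda/r_k\le10$. The tree has fewer than $2\omega$ edges, so
\[
\sum_{k\ge1}\frac{D(\sg,r_k)}{r_k}\le20\,\omega.
\]
Summing \eqref{scale} over $r=r_k$ shows that the inner impacts with $d_i\le R/\sqrt\nu$ have total size at most $480\,\omega R+120\sqrt\nu R$. By Lemma~\ref{blocks}(c), the other inner impacts have total size at most $(\sqrt\nu/R)\sum_{p\le i<q}d_i^2\le\sqrt\nu R$.

{\bf Step~4:} {\em Summation over the blocks.} Adding the last switch of the block, we arrive at
\[
\sum_{p\le i\le q}d_i\le\big(480\,\omega+121\sqrt\nu+\tfrac54\big)R.
\]
Lemmas~\ref{itin} and \ref{blocks}(a) now give
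\[
\var\dot x\le V+9\big(480\,\omega+121\sqrt\nu+\tfrac54\big)V\le4320\big(\omega+\sqrt\nu\big)V.\qedhere
\]
\end{proof}

In the plane the term $\sqrt\nu$ can be dropped. To see this, we estimate the velocity jumps themselves instead of the larger numbers $d_i$.

\begin{theorem}[\bf planar convex sets]\label{plane}
Every nonempty closed convex set $C\subset\R^2$ satisfies $\kappa(C)\le231$.
\end{theorem}

\begin{proof}
The set $C$ is the limit of the convex hulls of the initial segments of a dense sequence in $C$. By Lemma~\ref{lsc} we may thus assume that $C$ is a polyhedron and $f$ is a step force.

Consider first the switches for which $F_{i-1}$ is two-dimensional. The norm of the current reaction,
\[
\|\phi-w_F\|=\big(\|\phi\|^2-E_F\big)^{1/2},
\]
starts from zero, never exceeds $V$, is $1$-Lipschitz between switches, and does not decrease at a switch. Its jumps therefore add up to at most $2V$. If $F_{i-1}$ is two-dimensional, then $v_i^-=\phi(\sg_i)$, and the jump equals $\|v_i^+-v_i^-\|$. Hence these switches contribute at most $2V$ to the sum in Lemma~\ref{itin}(iii).

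Now fix a block and consider its remaining inner impacts $i$. Since $0<\|v_i^+\|<\|v_i^-\|\le\|\phi(\sg_i)\|$, the faces $F_{i-1}$ and $F_i$ are two different edges, and $y_i$ is their common vertex. By Lemma~\ref{blocks}(d) these vertices are distinct. The unit normals to $C$ at $y_i$ fill an arc $\Theta_i$ of length $\gamma_i<\pi$, and these arcs have disjoint interiors. Using $R\le\|a\|$, we have
\[
\|v_i^+-v_i^-\|=\|\phi(\sg_i)\|\sin\gamma_i\le\tfrac54\|a\|\sin\gamma_i.
\]
Both edges $F=F_{i-1},F_i$ satisfy $\|P_Fa\|\le3R/2$ by Lemma~\ref{blocks}(b). Thus the endpoints of $\Theta_i$ belong to the union $\Gamma$ of the two closed arcs of length $2\al$ centered at $\pm a/\|a\|$, where
\[
\al:=\arcsin\min\Big\{1,\frac{3R}{2\|a\|}\Big\}\le\frac{3\pi R}{4\|a\|}.
\]
In particular, $\sin\gamma_i\le2\al$. The arcs $\Theta_i$ contained in $\Gamma$ have total length at most $4\al$. Any other $\Theta_i$ contains a component of the complement of $\Gamma$, so there are at most two of them. Therefore $\sum_i\sin\gamma_i\le8\al$, and these impacts contribute at most $\frac{15}2\pi R\le24R$. The last switch of the block contributes at most $5R/4$. Altogether,
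\[
\var\dot x\le3V+9\big(24+\tfrac54\big)V\le231V.\qedhere
\]
\end{proof}

\section{Exact Order of the Variation Constants}\label{sharp}

Put $e(\theta):=(\cos\theta,\sin\theta)$ and $e^\perp(\theta):=e(\theta+\pi/2)$. For $M\ge3$ consider the cone over a regular $M$-gon,
\[
K_M:=\big\{(y,z)\in\R^2\times\R\;\big|\;\la e(2\pi j/M),y\ra\le z\;\mbox{ for all }\;j\in\Z\big\}.
\]
It has $2M+2$ nonempty faces. Hence the next theorem shows that the order in \eqref{res1} cannot be improved.

\begin{theorem}[\bf cones over regular polygons]\label{cone}
We have $\kappa(K_M)\ge1/\sin(\pi/M)\ge M/\pi$.
\end{theorem}

\begin{proof}
Put $\al:=\pi/M$, $e_j:=e(2j\al)$, $e_j^\perp:=e^\perp(2j\al)$, and fix $\mu>\tan\al$. The $j$th facet consists of the points $(ze_j+\xi e_j^\perp,z)$ with $|\xi|\le z\tan\al$. On this facet use the force and the velocity
\[
f_j:=\big(\mu e_j^\perp,-2\big),\qquad v_j:=\big(-e_j+\mu e_j^\perp,-1\big).
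\]
Their difference $(e_j,-1)$ is the outer normal of the facet, so \eqref{SP} holds, with $\dot z=-1$ and $\dot\xi=\mu$. A point starting on the edge $\xi=-z\tan\al$ at height $z_0>0$ reaches the edge $\xi=z\tan\al$ after the time $2z_0\tan\al/(\mu+\tan\al)<z_0$. It is then on the starting edge of the next facet, at a positive height.

Start at height $T$ and cross $k+1$ facets in this way. This takes less time than $T$, and afterwards we let $f=0$. Then
\[
\var\dot x\ge2k\sqrt{1+\mu^2}\,\sin\al,\qquad\|f\|_{BV}=2k\mu\sin\al+2\sqrt{4+\mu^2}.
\]
Letting $k\to\infty$ gives $\kappa(K_M)\ge\sqrt{1+\mu^2}/\mu$. It remains to let $\mu\downarrow\tan\al$.
\end{proof}

The same spiral shows that Theorem~\ref{plane} has no counterpart in $\R^3$.

\begin{example}[\bf the circular cone]\label{lorentz}
Let $C:=\{(y,z)\in\R^2\times\R\;|\;\|y\|\le z\}$ and $T=1$. With $\tau:=1-\log(1-t)$ and $\theta:=\log\tau$, put
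\[
x(t):=(1-t)\big(e(\theta),1\big),\qquad f(t):=\big(\tau^{-1}e^\perp(\theta),-2\big),
\]
and extend both functions to $t=1$ by continuity. Then $\dot x=(-e(\theta)+\tau^{-1}e^\perp(\theta),-1)$, so $f-\dot x=(e(\theta),-1)\in N(x;C)$. Since $\|df/d\tau\|=\sqrt2/\tau^2$, the force is absolutely continuous with $\var f=\sqrt2$. The velocity has no limit as $t\uparrow1$, and thus $\var\dot x=\infty$.
\end{example}

In higher dimensions we realize $K_M$ as a limit of cones with far fewer than $M$ facets. The construction uses the folding idea of Ben-Tal and Nemirovski \cite{bn}, see also \cite{kp}, with many folds at each level. It is related to the deformed products of Amenta and Ziegler \cite{az}, and an extension of comparable size for polygons inscribed in a parabola is given in \cite{bdhm}. We prove the version that we need.

\begin{lemma}[\bf thin extensions of polygonal cones]\label{ext}
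Let $k\ge1$, let $b\ge4$ be even, and put $M:=b^k$. Then $K_M\times\{0\}\subset\R^3\times\R^{2k-2}$ is a limit of polyhedral cones, each defined by $k(b+1)$ inequalities.
\end{lemma}

\begin{proof}
Put $\beta_l:=2\pi/b^l$ for $0\le l\le k$, and $\chi_l(\theta):=\dist(\theta,2\beta_l\Z)\in[0,\beta_l]$ for $1\le l<k$. Let $Q$ be the cone of all $(y^1,z,y^2,\ldots,y^k)$, with $y^l\in\R^2$ and $z\in\R$, such that for $j=0,\ldots,b$ we have
\begin{align}
\la e(j\beta_l),y^l\ra&\le\big\la e\big(\chi_l(j\beta_l)\big),y^{l+1}\big\ra,\qquad1\le l<k,\label{Q1}\\
\la e(j\beta_k),y^k\ra&\le z.\label{Q2}
\end{align}

{\bf Step~1:} {\em The projection of $Q$ to the variables $(y^1,z)$ is contained in $K_M$.} If $\theta\in[j\beta_l,(j+1)\beta_l]$, then $e(\theta)$ is a nonnegative combination of $e(j\beta_l)$ and $e((j+1)\beta_l)$. As $\chi_l$ is an isometry on this interval, $e(\chi_l(\theta))$ is the same combination of $e(\chi_l(j\beta_l))$ and $e(\chi_l((j+1)\beta_l))$. Thus \eqref{Q1} implies that
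\[
\la e(\theta),y^l\ra\le\la e(\chi_l(\theta)),y^{l+1}\ra\;\mbox{ for all }\;\theta\in[0,\beta_{l-1}].
\]
Since $\chi_l$ maps $\beta_k\Z$ into itself, downward induction from \eqref{Q2} gives
\begin{equation}\label{Q3}
\la e(\theta),y^l\ra\le z\;\mbox{ for all }\;\theta\in\beta_k\Z\cap[0,\beta_{l-1}]\;\mbox{ and }\;1\le l\le k.
\end{equation}
For $l=1$ this says that $(y^1,z)\in K_M$.

{\bf Step~2:} {\em The projection equals $K_M$.} The cone $K_M$ is generated by the vectors $(e(\psi_1),\cos(\beta_k/2))$, where $\psi_1$ is an odd multiple of $\beta_k/2$. Put $\psi_{l+1}:=\chi_l(\psi_l)$, $y^l:=e(\psi_l)$, and $z:=\cos(\beta_k/2)$. All $\psi_l$ are odd multiples of $\beta_k/2$, so \eqref{Q2} holds. The function $\chi_l$ is $1$-Lipschitz, and it is $2\pi$-periodic because $b$ is even. Hence
\[
|\chi_l(\theta)-\psi_{l+1}|\le\dist(\theta-\psi_l,2\pi\Z)\le\pi.
\]
Therefore $\cos(\theta-\psi_l)\le\cos(\chi_l(\theta)-\psi_{l+1})$ for all $\theta$, which gives \eqref{Q1}.

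{\bf Step~3:} {\em Flattening.} Suppose that a point of $Q$ has $z=0$ and $y^l=0$ for some $l<k$. By \eqref{Q1} with $j=0,1$ and by \eqref{Q3}, the vector $y^{l+1}$ is orthogonal to both $e(0)$ and $e(\beta_l)$, so $y^{l+1}=0$. Thus the projection vanishes on $Q$ only at the origin. By compactness there is $\gamma>0$ with $\|(y^2,\ldots,y^k)\|\le\gamma\|(y^1,z)\|$ on $Q$.

Let $Q_\ve$ be the image of $Q$ under multiplication of $y^2,\ldots,y^k$ by $\ve>0$. This cone is defined by $k(b+1)$ inequalities. The last estimate and Steps~1 and 2 show that $Q_\ve\to K_M\times\{0\}$ as $\ve\downarrow0$.
\end{proof}

We can now answer the question of Section~\ref{intro}.

\begin{theorem}[\bf worst-case amplification of variation]\label{main}
For every $n\ge1$ there is a constant $\gamma_n\ge1$ such that
\begin{equation}\label{order}
\gamma_n^{-1}s^{\lfloor(n-1)/2\rfloor}\le\kappa(n,s)\le\gamma_n\,s^{\lfloor(n-1)/2\rfloor}\;\mbox{ for all }\;s\ge1.
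\end{equation}
If the dimension is unrestricted, then
\begin{equation}\label{exp}
\pi^{-1}4^{\lfloor s/5\rfloor}\le\sup_{n\ge1}\kappa(n,s)\le8640\cdot2^s.
\end{equation}
The value of $\kappa(n,s)$ does not change if one admits only those systems \eqref{C} whose active vectors $x_*^j$ are linearly independent at every point of $C$.
\end{theorem}

\begin{proof}
{\bf Step~1:} {\em Upper bounds.} For $n\ne2$ we have $\frac12\lfloor n/2\rfloor\le\lfloor(n-1)/2\rfloor$. Thus the upper bound in \eqref{order} follows from Theorem~\ref{faces} and \eqref{UBT}. For $n=2$ it follows from Theorem~\ref{plane}. The upper bound in \eqref{exp} follows from Theorem~\ref{faces} and $\nu(C)\le2^s$.

{\bf Step~2:} {\em Lower bounds.} A solution of \eqref{SP} on $C$ gives solutions on $C\times\{0\}$ and on $C\times\R$ by appending a zero coordinate. So neither product has a smaller variation constant than $C$, and the second one needs no new inequalities. Combining Lemmas~\ref{lsc} and \ref{ext} with Theorem~\ref{cone}, we obtain
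\begin{equation}\label{lower}
\kappa(n,s)\ge b^k/\pi\;\mbox{ whenever }\;k\ge1,\;\;n\ge2k+1,\;\;s\ge k(b+1),\;\mbox{ and }\;b\ge4\;\mbox{ is even}.
\end{equation}
Let $k:=\lfloor(n-1)/2\rfloor$. If $k\ge1$ and $s\ge5k$, take the largest even $b$ with $k(b+1)\le s$. Then $b\ge4$ and $s<k(b+3)\le2kb$, whence $\kappa(n,s)\ge\pi^{-1}(s/(2k))^k$. The remaining cases of \eqref{order} follow from $\kappa(n,s)\ge\kappa(\R^n)=1$. The latter also gives the lower bound in \eqref{exp} for $s<5$. For $s\ge5$ use \eqref{lower} with $b=4$ and $k=\lfloor s/5\rfloor$.

{\bf Step~3:} {\em Linear independence.} If a linearly dependent family of the vectors $x_*^j$ is active at some point, then $(c_1,\ldots,c_s)$ lies in a hyperplane of $\R^s$ determined by this family. Let the right-hand sides decrease to $(c_1,\ldots,c_s)$ while avoiding these finitely many hyperplanes. The resulting polyhedra have linearly independent active vectors everywhere and converge to $C$. Lemma~\ref{lsc} completes the proof.
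\end{proof}

The numerical constants above have not been optimized, and we do not determine the exact exponential rate in \eqref{exp}.

\section{Applications to Discrete Approximations and Robotics}\label{applic}

Consider the controlled system of \cite{mn},
\begin{equation}\label{control}
-\dot x(t)\in N\big(x(t);C\big)+g\big(x(t),u(t)\big),\quad u(t)\in U\;\mbox{ a.e. }\;t\in[0,T],\quad x(0)=x_0\in C.
\end{equation}
Assume that $U\subset\R^d$ is compact, that $g$ is Lipschitz continuous on bounded subsets of $\R^n\times U$, and that $\|g(x,u)\|\le\beta(1+\|x\|)$. By \eqref{speed} and Gronwall's lemma, all trajectories stay in the ball of radius $(1+\|x_0\|)e^{\beta T}$ around the origin, and
\[
\|\dot x\|\le\|g(x,u)\|\le K:=\beta(1+\|x_0\|)e^{\beta T}.
\]
Let $L$ be a Lipschitz constant of $g$ in each variable on the product of this ball and $U$. Neither $K$ nor $L$ depends on $C$.

\begin{corollary}[\bf uniform accuracy of discrete approximations]\label{disc}
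Under the above assumptions, let $C$ be a polyhedron \eqref{C} or a closed convex subset of $\R^2$. Let $(x,u)$ satisfy \eqref{control} with a BV control $u$. Then
\[
\var\dot x\le B:=\kappa(C)\big(K+LKT+L\var u\big),
\]
where $\kappa(C)\le\gamma_ns^{\lfloor(n-1)/2\rfloor}$ in the first case and $\kappa(C)\le231$ in the second. For a uniform mesh $t_i=ih$ on $[0,T]$, let $x_h$ be the piecewise linear interpolant of $x$. Then there is a function $\ve_h$, constant on each $[t_i,t_{i+1})$, such that
\[
\dot x_h(t)\in-N\big(x(t_i);C\big)-g\big(x(t_i),u(t_i)\big)+\ve_h(t)\;\mbox{ for }\;t\in(t_i,t_{i+1}).
\]
Both $\ve_h$ and $\dot x_h-\dot x$ have $L^1$-norm at most $Bh$ and $L^2$-norm at most $\sqrt{2KBh}$.
\end{corollary}

\begin{proof}
The force $f:=-g(x,u)$ satisfies $\|f\|_{BV}\le K+LKT+L\var u$, so the first assertion follows from Theorems~\ref{plane} and \ref{main}. Let $v$ be the right continuous representative of $\dot x$. As the graph of $N(\cdot;C)$ is closed, the inclusion in \eqref{control} holds with $v(t)$ in place of $\dot x(t)$ at every $t\in[0,T)$. Put $\ve_h:=\dot x_h-v(t_i)$ on the $i$th interval. There $\dot x_h$ is the mean value of $v$. Hence $\|\ve_h\|$ and $\|\dot x_h-v\|$ are bounded both by $2K$ and by the variation of $v$ on $[t_i,t_{i+1}]$. Integration and summation over $i$ give the estimates.
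\end{proof}

We finish with a one-lane version of the mobile robot model of \cite{mn} in which the robots resist pushing to different degrees. Consider $n$ disks of radius $\varrho$ on a line, with positions $q^i$ subject to $q^{i+1}-q^i\ge2\varrho$. Robot $i$ has the nonsmooth desired velocity $w^i:=s_i|u^i|$, where $s_i>0$ is its nominal speed, and a drag coefficient $\mu_i>0$. The motion is described by
\[
\mu_i\big(\dot q^i-w^i\big)=\eta^{i-1}-\eta^i,\qquad i=1,\ldots,n.
\]
Here $\eta^0=\eta^n=0$, and the contact force $\eta^i\ge0$ vanishes unless $q^{i+1}-q^i=2\varrho$. In the variables $x^i:=\sqrt{\mu_i}\,q^i$ this is the process \eqref{SP} with $f^i=\sqrt{\mu_i}\,w^i$ and
\[
C=\Big\{x\in\R^n\;\Big|\;\frac{x^i}{\sqrt{\mu_i}}-\frac{x^{i+1}}{\sqrt{\mu_{i+1}}}\le-2\varrho,\;i=1,\ldots,n-1\Big\}.
\]
The angles of this polyhedron depend on the drag coefficients, but it always has $2^{n-1}$ nonempty faces. Measure vectors and variations in the norm $\|w\|_\mu:=(\sum_i\mu_i|w^i|^2)^{1/2}$. For BV controls, Theorem~\ref{faces} gives
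\begin{equation}\label{robots}
\var_\mu\dot q\le8640\cdot2^{n-1}\big(\|w(0)\|_\mu+\var_\mu w\big)\;\mbox{ for all }\;\mu_1,\ldots,\mu_n>0.
\end{equation}

We do not claim that the dependence on $n$ is optimal for this model. The point of \eqref{robots} is its uniformity in the coefficients, which \eqref{DT} cannot provide. For instance, let an easily pushed robot be placed between two others, with $(\mu_1,\mu_2,\mu_3)=(1,\ve,1)$. Then $C$ is the product of a line and a wedge whose opening $\theta$ satisfies $\cos\theta=1/(1+\ve)$. By Example~\ref{wedge}, the constant in \eqref{DT} is at least $\sqrt{1+2/\ve}$, while the constant in \eqref{robots} does not depend on $\ve$.

\end{document}
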